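# Linear speed-up from combined tries on smooth log-concave targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiple-try Metropolis evaluates the target at $n$ points in parallel and keeps one of them. On well-conditioned log-concave targets, the resulting gain in spectral gap over Random Walk Metropolis is known to be at most polylogarithmic. We show that a linear gain in mixing time is possible if $n$ random directions are combined into one move.

For log-concave targets on $\mathbb R^d$ whose potential has bounded Hessian, we construct a reversible, gradient-free kernel with one tuned scalar parameter. For $n$ up to $d/\mathrm{polylog}(d)$, its Dirichlet form dominates that of $n$ Random Walk Metropolis steps, up to a universal constant and a small remainder.

For strongly log-concave targets with condition number $\kappa$, the chain reaches total variation error $\varepsilon$ from an $M$-warm start in $O_\alpha(\kappa (d/n)\log(M/\varepsilon))$ expected rounds of $2n$ evaluations. This holds for $n\le d^{1-\alpha}$, provided $d^\alpha$ exceeds a polylogarithm of $\kappa dM/\varepsilon$. From a cold start at a point of moderate gradient, a related algorithm needs $\kappa\,\mathrm{polylog}(\kappa d/\varepsilon)$ rounds of $2d$ evaluations.

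## 1 Introduction

Suppose that a density $\pi\propto e^{-U}$ on $\mathbb R^d$ can be evaluated but its gradient is unavailable. The standard sampler is then Random Walk Metropolis. On a smooth, strongly log-concave target with condition number $\kappa$, it mixes from a warm start in $O(\kappa d)$ steps [4]. With $n$ processors one would like to divide this time by $n$. Independent chains do not achieve this, because each must converge on its own.

This is the main reason for using Multiple-try Metropolis [17], which draws $n$ candidates, selects one by weight, and corrects the selection with shadow samples. Caprio, Power and Wang [8] analysed it by comparison with an ideal chain that corresponds to $n=\infty$. They showed that $n$ tries multiply the Dirichlet form by at most $n$. They also showed that, with square-root weights and a Gaussian target, the best polynomial scaling gives the ideal chain a spectral gap of order $d^{-1/2}$. Pozza and Zanella [19] proved that every reversible rule selecting among $n$ Gaussian random walk candidates has spectral gap $O(\kappa\log^2(nd)/d)$. So selection cannot approach the ideal rate with polynomially many tries.

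We prove that the full factor $n$ is available, for $n$ almost as large as $d$, if the move is a linear combination of all the tried directions. The analysis follows the plan of [8]: identify an ideal chain, approximate its proposal, restore reversibility with shadow evaluations, and compare Dirichlet forms.

### 1.1 Combined tries and ideal kernels

**Assumption 1.** $\pi\propto e^{-U}$ is a probability density, $U\in C^2(\mathbb R^d)$, and $0\preceq\nabla^2U\preceq I_d$.

Any known upper bound on the Hessian reduces to this case by rescaling. We say that $\pi$ has *condition number* $\kappa$ if also $\nabla^2U\succeq\kappa^{-1}I_d$.

A *round* is a batch of evaluations of $U$ whose locations are fixed before any of their values is returned. Arithmetic is exact. The letters $c,C$ denote positive universal constants that may change between occurrences, and $\varphi_v$ is the $\mathcal N(0,v)$ density. For $h\in(0,1]$, let $P_{\rm RW}$ be Random Walk Metropolis with proposal $\mathcal N(x,(h/d)I_d)$.

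Our ideal chain makes an informed move along a random line.

> **Algorithm 1. $K$: ideal line update, from $x$.**
> 1. Draw $\theta$ uniformly from the unit sphere, and $\zeta\sim\mathcal N(0,h)$.
> 2. Draw $t$ from the density $\nu(t)\propto\pi(x+t\theta)\,\varphi_h(t-\zeta)$, and move to $x+t\theta$.

The law $\nu$ is a target-weighted Gaussian, of the kind that Multiple-try Metropolis approximates by resampling. We approximate it by fitting a parabola instead. The reason is that, along a random line through a typical point, $U$ has curvature within $O(d^{-1/2})$ of the single number
$$\lambda_\pi:=d^{-1}\,\pi(|\nabla U|^2)\in[0,1]$$
(Proposition 8). Only the slope then needs to be measured, which takes one try. Fix $0<\rho\le d^{-3}$ and put
$$D_\theta(x):=\frac{U(x+\rho\theta)-U(x)}{\rho},\qquad\text{so that}\quad |D_\theta(x)-\theta\cdot\nabla U(x)|\le\rho/2 .$$

Given $\hat\lambda\in[0,1]$, replace $U(x+t\theta)$ in Algorithm 1 by $U(x)+D_\theta(x)t+\hat\lambda t^2/2$. Then $\nu$ becomes
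$$\hat\nu=\mathcal N\big(a(\zeta/h-D_\theta(x)),\,a\big),\qquad a:=\frac h{1+h\hat\lambda}. \tag{1}$$
Averaging over $\zeta$ gives $t\sim\mathcal N(-aD_\theta(x),s^2)$, where $s^2:=a+a^2/h$. We call the resulting kernel $Q$. Our algorithm chains $n$ such stages and tests them once.

> **Algorithm 2. $P_n$: combined-try Metropolis, from $x_0=x$.**
> 1. Draw independent uniform directions $\theta_1,\dots,\theta_n$ and standard normal scalars $\xi_1,\dots,\xi_n$.
> 2. For $i=1,\dots,n$, put $t_i=-aD_{\theta_i}(x_{i-1})+s\xi_i$ and $x_i=x_{i-1}+t_i\theta_i$.
> 3. Evaluate the shadow slopes $D_{\theta_i}(x_i)$. Move to $x_n$ with probability
> $$\min\bigg\{1,\ \frac{\pi(x_n)}{\pi(x_0)}\prod_{i=1}^n\frac{\varphi_{s^2}(-t_i+aD_{\theta_i}(x_i))}{\varphi_{s^2}(t_i+aD_{\theta_i}(x_{i-1}))}\bigg\},$$
> and otherwise stay at $x$.

Step 3 is the Metropolis rule for reversing the path, so $P_n$ is $\pi$-reversible for every $\hat\lambda$ and $\rho$. Step 2 is written sequentially, but its output can be sampled exactly in a few rounds. The proposal is not selected from $n$ candidates drawn in advance, so the upper bounds of [8, 19] do not apply to it.

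| Kernel | Role | $\pi$-reversible | Implementable |
|---|---|---|---|
| $P_{\rm RW}$ | benchmark | yes | yes |
| $K$ | ideal line update | yes | needs exact draws from $\nu$ |
| $Q$ | fitted line update | not in general | yes |
| $P_n$ | $n$ fitted updates and one test | yes | yes |

Our first result says that one step of $P_n$ is worth $n$ steps of Random Walk Metropolis. It does not need strong convexity. The notation is recalled in Section 1.3.

**Theorem 1.** *There is a universal $C_0\ge16$ with the following property. Let Assumption 1 hold, and let $h=1$, $\Lambda\ge1$, $n\le d/(C_0\Lambda^5)$ and $|\hat\lambda-\lambda_\pi|\le\Lambda/\sqrt d$. Then, for every bounded $f$,*
$$\mathcal E(P_{\rm RW}^{\,n},f)\le 33\,\mathcal E(P_n,f)+Cne^{-\Lambda}\|f\|_{\rm osc}^2 .$$

*Proof.* Lemmas 6 and 10 give $\mathcal E(P_{\rm RW}^n,f)\le12\,\mathcal E(K^n,f)$. Now apply Proposition 11. ∎

The second result bounds the cost of a step.

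**Theorem 2.** *Let Assumption 1 hold, let $n\le d/16$, and put*
$$k:=1+\Big\lceil \frac{16\log d}{\log(d/n)}\Big\rceil .$$
*An exact draw from $P_n(x,\cdot)$ can be generated in at most $k+n+2$ rounds of at most $2n$ evaluations. If $|\nabla U(x)|\le d^2$, the expected number of rounds is at most $k+3$.*

*Proof.* Use Subroutine 1 of Section 2.3, followed by one round for the shadow slopes. Since $2\sqrt{n/d}\le(n/d)^{1/4}$, we have $(2\sqrt{n/d})^{k-1}\le d^{-4}$. By Proposition 12, the expected number of sequential rounds is at most $2n^2d^{-2}+3n^3d^{-3}<1$. ∎

Together these give a linear speed-up. The parameter $\hat\lambda$ need not be known in advance, since Lemma 9 obtains it from three evaluations at the initial point.

**Theorem 3 (Warm start).** *Let Assumption 1 hold with condition number $\kappa$. Let $X_0\sim\mu$ with $\|d\mu/d\pi\|_{L^2(\pi)}\le M$, and let $\varepsilon\in(0,1/2)$. Put $\Lambda:=C_1\log(\kappa dM/\varepsilon)$, with $C_1$ a large universal constant, and suppose that $n\le d/(C_0\Lambda^5)$.*

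*Take $h=1$, tune $\hat\lambda$ at $X_0$ with resolution $\Lambda/(2\sqrt d)$, and run the lazy kernel $\bar P:=(\mathsf{Id}+P_n)/2$. After*
$$N=\Big\lceil C\,\frac{\kappa d}{n}\log\frac M\varepsilon\Big\rceil$$
*iterations, the law of $X_N$ is within $\varepsilon$ of $\pi$ in total variation. The expected number of rounds of $2n$ evaluations is at most $CkN$. If $n\le d^{1-\alpha}$, then $k\le2+16/\alpha$.*

*Proof.* Fix a value of $\hat\lambda$ allowed in Theorem 1. Let $\pi(g)=0$ and $\|g\|_{\rm osc}\le1$. Lemma 5 gives $\mathcal E(P_{\rm RW}^n,g)\ge cn(\kappa d)^{-1}\|g\|^2$. Hence Theorem 1 yields
$$\mathcal E(\bar P,g)\ge\gamma(\|g\|^2-\beta),\qquad \gamma:=\frac{cn}{\kappa d},\quad\beta:=C\kappa de^{-\Lambda}.$$
As $\bar P$ is positive, $\|\bar Pg\|^2\le\|g\|^2-\mathcal E(\bar P,g)$. It also preserves the conditions on $g$, so iteration gives $\|\bar P^Ng\|^2\le e^{-\gamma N}+\beta$. By Lemma 9 and Cauchy–Schwarz, the total variation error is at most
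$$2Me^{-c\Lambda^2}+5M(e^{-\gamma N}+\beta)^{1/2}\le\varepsilon .$$

For the cost, tuning fails with probability at most $2Me^{-c\Lambda^2}\le\varepsilon/d$. Restricted to successful tuning, each $X_j$ has a density of $L^2(\pi)$ norm at most $5M\le5e^d$. Proposition 8(a) gives $\pi(|\nabla U|>d^2)\le2e^{-cd^4}$. Therefore $\mathbb P(|\nabla U(X_j)|>d^2)\le C/d$, and Theorem 2 bounds the expected cost of each iteration by $Ck$. ∎

The last result removes the warm start, at the price of logarithmic factors.

**Theorem 4 (Cold start).** *Let Assumption 1 hold with condition number $\kappa$, let $\varepsilon\in(0,1/2)$, and let a point $x_0$ with $|\nabla U(x_0)|\le\sqrt d$ be given. There is an algorithm whose output is within $\varepsilon$ of $\pi$ in total variation and which always uses at most*
$$C\kappa\log^C(\kappa d/\varepsilon)$$
*rounds of at most $2d$ evaluations. With $n\le d$ processors it therefore needs $C\kappa(d/n)\log^C(\kappa d/\varepsilon)$ rounds.*

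*Proof.* Proposition 15 treats $\kappa=2$, and Appendix B.4 reduces the general case to it. ∎

**Remark 1.** Theorem 1 has a remainder, and we do not claim a spectral gap for $P_n$. The fitted parabola can be poor at exceptional points. For this reason the burn-in in Theorem 4 uses $Q$ without the Metropolis test.

### 1.2 Related work

Pre-fetching [7] and candidate selection [19] give logarithmic or polylogarithmic gains. The closest positive result is due to Grazzi and Zanella [14]. They simulate Random Walk Metropolis by Picard iteration and, for sufficiently regular log-concave targets, obtain a speed-up of order $\sqrt d$ with order $\sqrt d$ processors. Their variant with order $d$ processors samples from an approximation of $\pi$.

Pozza and Zanella [20] obtain a polynomial speed-up by running gradient-based samplers on random subspaces. They take as their benchmark the $O(\kappa d/n)$ rounds known for zeroth-order optimisation. Theorem 3 attains this benchmark from a warm start, well beyond $n=\sqrt d$. Theorem 4 attains it up to logarithms for all $n\le d$.

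Any first-order sampler can be run with finite differences, at $d+1$ evaluations per gradient. At fixed accuracy and condition number, the parallel Langevin methods of [2] then use about $d^{3/2}$ evaluations in polylogarithmically many rounds. The gradient counts of high-accuracy samplers such as [1, 9] also grow as a power of $d$. The preprint [18] uses $C_\delta d^\delta$ gradients for any $\delta>0$, with $\kappa=2$, error $1/10$ and unrestricted computation. This translates into $O_\delta(d^\delta)$ rounds of order $d$ evaluations. In the evaluation model, Theorem 4 replaces $d^\delta$ by a polylogarithm, at any accuracy. It does not bound the number of gradient queries, because our slopes are measured at different points.

Several ingredients come from earlier work:

- Weak Poincaré comparisons are from [3], and their use for multiple tries is from [8].
- Growing a proposal in stages and testing it once is the idea of configurational-bias Monte Carlo [23].
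- $Q$ is a random-direction relative of coordinate Langevin Monte Carlo [12], with a corrected noise variance. For product targets, $\lambda_\pi$ is the constant in the scaling limit of [21].
- Picard iteration is used for parallel sampling in [22, 2, 14]. The check that makes it exact is speculative sampling [16], with the reflection coupling used in [11].
- Warming up a Metropolis chain with an unadjusted one, inside the proximal sampler [15, 10], follows [1].

The new ingredient is that, under Assumption 1 alone, the fitted update has log-likelihood error of order $d^{-1/2}$ per stage, and these errors add like a martingale. Nearly $d$ stages can therefore share one test. Unlike an accept–reject decision, a fitted stage also depends continuously on the past, which makes the Picard iteration contract.

### 1.3 Comparison of Markov chains

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\pi)$, and $\|f\|_{\rm osc}:=\operatorname{ess\,sup}f-\operatorname{ess\,inf}f$. A $\pi$-reversible kernel $P$ has Dirichlet form
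$$\mathcal E(P,f):=\langle f,(\mathsf{Id}-P)f\rangle=\tfrac12\int\pi(dx)P(x,dy)\,(f(y)-f(x))^2 .$$
It is *positive* if $\langle f,Pf\rangle\ge0$ for all $f$.

The sub-Gaussian and sub-exponential norms are denoted $\|\cdot\|_{\psi_2}$ and $\|\cdot\|_{\psi_1}$. We use concentration on the sphere: if $F$ is $1$-Lipschitz and $\theta$ is uniform, then $\|F(\theta)-\mathbb EF(\theta)\|_{\psi_2}\le C/\sqrt d$ [24, Theorem 5.1.4].

The next lemma collects known facts. Positivity is from [5]. The inequalities are the spectral gap and spectral profile bounds for Random Walk Metropolis in [4].

**Lemma 5.** *$P_{\rm RW}$ is positive. Under Assumption 1 with condition number $\kappa$,*
$$\mathcal E(P_{\rm RW},f)\ge \frac{ch}{\kappa d}\operatorname{Var}_\pi(f).$$
*If moreover $f\ge0$ and $\pi(f>0)\le v\le1/2$, then*
$$\mathcal E(P_{\rm RW},f)\ge c\min\Big\{1,\frac{h\log(1/v)}{\kappa d}\Big\}\|f\|^2 .$$

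**Lemma 6 (Powers).** *Let $P,P'$ be positive $\pi$-reversible kernels with $\mathcal E(P,\cdot)\le b\,\mathcal E(P',\cdot)$, where $b\ge1$. Then $\mathcal E(P^n,\cdot)\le2b\,\mathcal E(P'^n,\cdot)$ for all $n$.*

*Proof.* The function $\phi(u)=nu/(1+nu)$ is operator monotone on $[0,\infty)$ and satisfies $\phi(bu)\le b\phi(u)$. On $[0,1]$ we have $\phi(u)\le1-(1-u)^n\le2\phi(u)$. Hence
$$\mathsf{Id}-P^n\preceq2\phi(\mathsf{Id}-P)\preceq2b\,\phi(\mathsf{Id}-P')\preceq2b(\mathsf{Id}-P'^n).\qquad∎$$

**Lemma 7 (Perturbation).** *Let $K$ be positive and $\pi$-reversible, let $Q$ be any Markov kernel, and put $\chi(x)^2:=\chi^2(Q(x,\cdot)\,\|\,K(x,\cdot))$. If $u\ge0$ and $u,u\chi\in L^2(\pi)$, then $(u\pi)Q$ has a density $u'$ with respect to $\pi$, and*
$$\|u'\|^2\le\|u\|^2-\mathcal E(K,u)+2\|u\chi\|^2 .$$

*Proof.* For bounded $g$, Cauchy–Schwarz gives $|(Q-K)g(x)|^2\le\chi(x)^2\int K(x,dy)(g(y)-g(x))^2$. Thus
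$$\langle u,(Q-K)g\rangle\le\|u\chi\|\sqrt{2\mathcal E(K,g)}\le\|u\chi\|^2+\tfrac12\mathcal E(K,g).$$
Positivity gives $2\langle u,Kg\rangle\le\|u\|^2-\mathcal E(K,u)+\|g\|^2-\mathcal E(K,g)$. Combining the two,
$$2\langle u,Qg\rangle-\|g\|^2\le\|u\|^2-\mathcal E(K,u)+2\|u\chi\|^2 .$$
Take the supremum over $g$. ∎

## 2 Comparison of combined-try chains

Assumption 1 holds throughout this section.

### 2.1 Curvature along random lines

For $t\ne0$ define
$$H_t(x,\theta):=\frac{\theta\cdot(\nabla U(x+t\theta)-\nabla U(x))}{t}\in[0,1],\qquad\lambda_t(x):=\mathbb E_\theta H_t(x,\theta).$$
The following estimate needs neither a third derivative nor strong convexity.

**Proposition 8.** *Let $X\sim\pi$, and let $\theta$ be uniform and independent of $X$.*

*(a) $\mathbb Ee^{v\cdot\nabla U(X)}\le e^{|v|^2/2}$ for all $v\in\mathbb R^d$. Moreover, $\lambda_\pi\le1$ and $\big\||\nabla U(X)|-\sqrt{d\lambda_\pi}\big\|_{\psi_2}\le C$.*

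*(b) For every $x$, $\|H_t(x,\theta)-\lambda_t(x)\|_{\psi_2}\le C/\sqrt d$.*

*(c) Both $\lambda_t(X)-\lambda_\pi$ and $H_t(X,\theta)-\lambda_\pi$ have $\psi_2$ norm at most $C(1+|t|)/\sqrt d$.*

*Proof.* See Appendix A.1. ∎

To *tune $\hat\lambda$ at $X$ with resolution $r$*, draw a uniform $\theta$ and round $U(X+\theta)+U(X-\theta)-2U(X)$ down to a multiple of $r$.

**Lemma 9.** *This rule gives $\hat\lambda\in[0,1]$. Suppose that $X$ has a probability or sub-probability density $f$ with respect to $\pi$. The event $|\hat\lambda-\lambda_\pi|>2r$ has mass at most $2\|f\|e^{-cdr^2}$. Off this event $\hat\lambda$ takes at most five values, and the law of $X$ restricted to each value has density at most $f$.*

*Proof.* The second difference equals $\int_0^1t(H_t+H_{-t})\,dt\in[0,1]$. By Proposition 8(c), under $\pi$ it differs from $\lambda_\pi$ by more than $r$ with probability at most $2e^{-cdr^2}$. Apply Cauchy–Schwarz. Finally, an interval of length $4r$ contains at most five multiples of $r$, and restriction to an event can only decrease a density. ∎

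### 2.2 Comparison to ideal algorithms

**Comparison between the random walk and ideal kernels.** An informed move along a line is at least as good as a blind one, up to a constant.

**Lemma 10.** *$K$ is $\pi$-reversible and positive, and $\mathcal E(P_{\rm RW},f)\le6\,\mathcal E(K,f)$ for all $f\in L^2(\pi)$.*

*Proof.* See Appendix A.2. ∎

**Comparison between the ideal and combined-try kernels.** The error of the fitted parabola is
$$R(t):=U(x+t\theta)-U(x)-D_\theta(x)t-\hat\lambda t^2/2 .$$
It satisfies
$$R(0)=0,\qquad |R'(t)|\le|t|\,|H_t(x,\theta)-\hat\lambda|+\rho/2,\qquad\hat\nu=\frac{e^R\,\nu}{\nu(e^R)}. \tag{2}$$
These relations and Proposition 8 control the likelihood ratio of a whole path.

**Proposition 11.** *Under the hypotheses of Theorem 1, for every bounded $f$,*
$$\mathcal E(K^n,f)\le e\,\mathcal E(P_n,f)+Cne^{-\Lambda}\|f\|^2_{\rm osc}.$$

*Proof.* See Appendix A.3. ∎

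### 2.3 Parallel simulation

The first round below evaluates $n$ tries around the current point. Each later round repeats these tries along the latest guess of the path.

> **Subroutine 1. Parallel form of steps 1–2 of Algorithm 2, with $k\ge1$ passes.**
> 1. Draw all $\theta_i$ and $\xi_i$. Put $x^{(0)}_i=x$ for $0\le i\le n$.
> 2. For $j=1,\dots,k$, compute in one round, for all $i$,
> $$t^{(j)}_i=-aD_{\theta_i}(x^{(j-1)}_{i-1})+s\xi_i,\qquad x^{(j)}_i=x+\sum_{l\le i}t^{(j)}_l\theta_l .$$
> 3. Put $\hat m_i=-aD_{\theta_i}(x^{(k-1)}_{i-1})$, and compute all $m_i=-aD_{\theta_i}(x^{(k)}_{i-1})$ in one round. Using independent uniforms, let stage $i$ pass with probability
> $$\min\{1,\ \varphi_{s^2}(t_i^{(k)}-m_i)/\varphi_{s^2}(t_i^{(k)}-\hat m_i)\}.$$
> 4. Put $t_i=t_i^{(k)}$ for all stages before the first failure. If the first failure is at stage $i$, put $t_i=m_i+\hat m_i-t_i^{(k)}$ and compute the remaining stages sequentially.

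**Proposition 12.** *Subroutine 1 produces $(\theta_i,t_i)_{i\le n}$ with exactly the law in Algorithm 2. If $n\le d/16$, the probability that some stage fails is at most*
$$n\big(2\sqrt{n/d}\big)^{k-1}\big(|\nabla U(x)|+\sqrt d\big)+3n^2\rho .$$

*Proof.* See Appendix A.4. ∎

## 3 Convergence analysis from a cold start

In this section $\frac12I_d\preceq\nabla^2U\preceq I_d$.

Suppose that the current density has squared $L^2(\pi)$ norm $e^\ell$. The ideal kernel then reduces this quantity at a rate of order $h\ell/d$. Sets of $\pi$-measure $e^{-3\ell}$ can be ignored, and outside such a set the $\chi^2$ error of the fitted update is of order $h^2\ell/d$. For a small constant $h$, the first effect dominates. The next two lemmas make this precise.

**Lemma 13.** *Let $A\ge1$, $1/d\le h\le c/A$ and $|\nabla U(x)|^2\le Ad$. Then*
$$\chi^2(Q(x,\cdot)\,\|\,K(x,\cdot))\le Ch^2\Big(\frac{1+Y(x)}d+(\hat\lambda-\lambda_\pi)^2\Big),$$
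*where*
$$Y(x):=d\int_{\mathbb R}u^2e^{-u^2/10}\big(\lambda_{\sqrt hu}(x)-\lambda_\pi\big)^2du .$$
*Under $\pi$, $\|Y\|_{\psi_1}\le C$. The constants do not depend on $A$ or $h$.*

*Proof.* See Appendix B.1. ∎

**Lemma 14.** *There are universal constants $A$ and $h$ with the following property. Let $d\ge1/h$ and $20\le\ell\le2d$. Suppose that the law of $X$ dominates $f\pi$, where $f\ge0$ and $\|f\|^2\le e^\ell$. Tune $\hat\lambda$ at $X$ with resolution $\sqrt{A\ell/d}$, and run $\lceil Cd\rceil$ steps of $Q$.*

*Restricted to paths on which $|\nabla U|^2\le Ad$ before every step, the final law dominates a measure $f'\pi$ with $f'\ge0$ and*
$$\|f'\|^2\le e^{\ell/2},\qquad\pi(f')\ge\pi(f)-Cde^{-\ell}.$$

*Proof.* See Appendix B.2. ∎

After $O(\log d)$ such phases the chain is warm enough for Theorem 3.

**Proposition 15.** *Theorem 4 holds for $\kappa=2$.*

*Proof.* See Appendix B.3. ∎

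## 4 Conclusions

The polylogarithmic limit for Multiple-try Metropolis does not extend to all ways of using parallel tries. On smooth, strongly log-concave targets in sufficiently high dimension, combining the tries divides the warm-start bound for Random Walk Metropolis by $n$, for $n\le d^{1-\alpha}$. Up to logarithmic factors, the same gain holds from a cold start and for every $n\le d$.

We have not optimised the constants or the powers of the logarithms, and the finite differences require accurate evaluations of $U$. We also leave open whether a kernel with a uniformly bounded number of rounds can have spectral gap of order $n/(\kappa d)$ over the same range of $n$.

## A Proofs for Section 2

### A.1 Proof of Proposition 8

**(a)** The Hessian bound gives
$$1=\mathbb Ee^{U(X)-U(X-v)}\ge\mathbb Ee^{v\cdot\nabla U(X)-|v|^2/2}.$$
Expanding at $v=0$ shows that $\mathbb E(\partial_iU)^2\le1$, so $\lambda_\pi\le1$.

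For concentration we use the Prékopa–Leindler method of [6]. A convex function with $1$-Lipschitz gradient satisfies
$$U(x)\ge U(w)+\nabla U(w)\cdot(x-w)+\tfrac12|\nabla U(x)-\nabla U(w)|^2 .$$
Apply this to $x$ and to $y$ with $w=(x+y)/2$, and add:
$$U(x)+U(y)-2U(w)\ge\tfrac14|\nabla U(x)-\nabla U(y)|^2 .$$
Suppose that $|\nabla U(x)-\nabla U(y)|\ge r$ for all $x\in B$ and $y\in B'$. For such pairs, $\pi(w)\ge e^{r^2/8}\sqrt{\pi(x)\pi(y)}$. The Prékopa–Leindler inequality then gives $\pi(B)\pi(B')\le e^{-r^2/4}$.

Taking sub- and superlevel sets of $|\nabla U|$ shows that $|\nabla U(X)|$ is within $C$ of its median in $\psi_2$ norm. The median is then within $C$ of the $L^2$ norm $\sqrt{d\lambda_\pi}$.

**(b)** Write $H_t=\theta\cdot v(\theta)$ with $v(\theta)=(\nabla U(x+t\theta)-\nabla U(x))/t$. Then $|v|\le1$ and $v$ is $1$-Lipschitz, so $H_t$ is $2$-Lipschitz in $\theta$. Apply concentration on the sphere.

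**(c)** By (b) it suffices to treat $\lambda_t(X)$. Since $|\lambda_t-\lambda_\pi|\le1$, we may assume that $|t|\le\sqrt d$.

Let $G(x)$ be the average of $\nabla U$ over the ball of radius $|t|$ about $x$. Then $0\preceq\nabla G\preceq I_d$ and $|G-\nabla U|\le|t|$. The divergence theorem gives $\operatorname{div}G=d\lambda_t$. Put $S:=\operatorname{div}G-G\cdot\nabla U$.

For $|b|\le1/2$, the map $x\mapsto x+bG(x)$ is a diffeomorphism of $\mathbb R^d$. Using $\log(1+y)\ge y-y^2$ for $|y|\le1/2$, we obtain
$$1=\mathbb E\big[e^{U(X)-U(X+bG)}\det(I_d+b\nabla G)\big]\ge\mathbb E\exp\big(bS-b^2|G|^2/2-b^2d\big).$$
By (a), the event $\Omega:=\{|\nabla U(X)|\le C\sqrt d\}$ has probability at least $1-2e^{-d}$. On $\Omega$ we have $|G|^2\le Cd$. Hence $\mathbb E[e^{bS};\Omega]\le e^{C'b^2d}$ for a universal $C'\ge1$. Choosing $b=\pm r/(2C')$ gives
$$\mathbb P(|S|>rd,\ \Omega)\le2e^{-cr^2d},\qquad0<r\le1 .$$

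Finally,
$$d(\lambda_t-\lambda_\pi)=S+(G-\nabla U)\cdot\nabla U+\big(|\nabla U|^2-d\lambda_\pi\big).$$
On $\Omega$, the last two terms are bounded in absolute value by $C|t|\sqrt d$ and $C\sqrt d\,\big||\nabla U|-\sqrt{d\lambda_\pi}\big|$. Using (a) again,
$$\mathbb P\big(|\lambda_t(X)-\lambda_\pi|>r+C|t|/\sqrt d\big)\le Ce^{-cr^2d}$$
for $r\le1$. For $r>1$ the probability is zero. ∎

### A.2 Proof of Lemma 10

Let $X\sim\pi$ and $Z=X+\zeta\theta$. The kernel $K$ draws $(Z,\theta)$ given $X$ and then redraws $X$ given $(Z,\theta)$. It is therefore reversible and positive. With $F(Z,\theta):=\mathbb E[f(X)\mid Z,\theta]$,
$$\mathcal E(K,f)=\mathbb E\big(f(X)-F(Z,\theta)\big)^2 .$$

Fix $r>0$ and put $y=x+r\theta$. For every $\zeta$,
$$(f(x)-f(y))^2\le2\big(f(x)-F(x+\zeta\theta,\theta)\big)^2+2\big(f(y)-F(y+(\zeta-r)\theta,\theta)\big)^2 .$$
Multiply by $\min\{\pi(x),\pi(y)\}\min\{\varphi_h(\zeta),\varphi_h(\zeta-r)\}$ and integrate over $x,\zeta,\theta$. The right side contributes at most $4\mathcal E(K,f)$. On the left, Cauchy–Schwarz gives
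$$\int\min\{\varphi_h(\zeta),\varphi_h(\zeta-r)\}\,d\zeta\ge\tfrac12\Big(\int\sqrt{\varphi_h(\zeta)\varphi_h(\zeta-r)}\,d\zeta\Big)^2=\tfrac12e^{-r^2/(4h)} .$$
Therefore
$$\tfrac12\,\mathbb E_\theta\int\min\{\pi(x),\pi(y)\}(f(x)-f(y))^2dx\le4e^{r^2/(4h)}\,\mathcal E(K,f).$$

The proposal increment of $P_{\rm RW}$ is $r\theta$, with $r^2\sim(h/d)\chi^2_d$ independent of $\theta$. Average over $r$, and use $\mathbb Ee^{r^2/(4h)}=(1-1/(2d))^{-d/2}\le\sqrt2$ and $4\sqrt2<6$. ∎

### A.3 Proof of Proposition 11

We may assume that $ne^{-\Lambda}\le1$, since otherwise the claim is trivial.

**Reduction to a likelihood ratio.** Consider extended paths $\omega=(x_0;(\theta_i,\zeta_i,t_i)_{i\le n})$. The reference measure is Lebesgue in $x_0,\zeta_i,t_i$ and uniform in $\theta_i$. The reversed path $\omega^*$ starts at $x_n$ and uses the triples $(\theta_i,\zeta_i-t_i,-t_i)$ in the opposite order. Reversal is an involution that preserves the reference measure.

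The ideal and fitted path densities are
$$p(\omega)=\pi(x_0)\prod_i\varphi_1(\zeta_i)\nu_i(t_i),\qquad q(\omega)=\pi(x_0)\prod_i\varphi_1(\zeta_i)\hat\nu_i(t_i).$$
The normalising constant of $\nu_i$ depends only on $\theta_i$ and on the centre $x_{i-1}+\zeta_i\theta_i$. Reversal changes neither, so $p(\omega^*)=p(\omega)$.

The acceptance ratio of Algorithm 2 is the ratio of $q(\omega^*)$ to $q(\omega)$ after the $\zeta_i$ have been integrated out of each. A minimum of integrals is at least the integral of the minimum, so
$$\mathcal E(P_n,f)\ge\tfrac12\int\min\{q(\omega),q(\omega^*)\}\,(f(x_n)-f(x_0))^2\,d\omega .$$
Let $\mathbb P$ have density $p$, and put $\mathcal B:=\{\log(p/q)>1\}$. If neither $\omega$ nor $\omega^*$ lies in $\mathcal B$, the minimum is at least $p(\omega)/e$. Hence
$$\mathcal E(K^n,f)\le e\,\mathcal E(P_n,f)+\mathbb P(\mathcal B)\|f\|_{\rm osc}^2 .$$
It remains to show that $\mathbb P(\mathcal B)\le Cne^{-\Lambda}$.

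**Regular stages.** Put $T=\sqrt{128\Lambda}$. Under $\mathbb P$, the point $x_{i-1}$ has law $\pi$ and is independent of $\theta_i$. By (2), the error $R_i$ at stage $i$ satisfies
$$\sup_{|t|\le T}|R_i(t)|\le\int_{-T}^T|t|\,|H_t(x_{i-1},\theta_i)-\lambda_\pi|\,dt+T^2|\hat\lambda-\lambda_\pi|+T\rho .$$
By Proposition 8(c) and the triangle inequality, the integral has $\psi_2$ norm at most $CT^3/\sqrt d$. So with probability at least $1-2e^{-\Lambda}$, the supremum is at most
$$\delta:=C\Lambda^2/\sqrt d .$$
Choose $C_0$ large enough that $n\delta^2\le1/(8\Lambda)$.

Call stage $i$ *regular* if this bound holds, $|D_{\theta_i}(x_{i-1})|\le T/4$, and $|\zeta_i|\le T/4$. Regularity is decided before $t_i$ is drawn. By Proposition 8(a), each stage is irregular with probability at most $Ce^{-\Lambda}$.

By reversal symmetry, $\zeta_i-t_i$ is standard normal, as is $\zeta_i$. Thus $\mathbb P(|t_i|>T)\le4e^{-T^2/8}$. Let $\mathcal G$ be the event that all stages are regular and all $|t_i|\le T$. Then $\mathbb P(\mathcal G^c)\le Cne^{-\Lambda}$.

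**The martingale.** On regular stages put $\tilde R_i(t)=R_i(t)\mathbf 1\{|t|\le T\}$, and on the others put $\tilde R_i=0$. Then $|\tilde R_i|\le\delta$.

On a regular stage, (1) shows that $\hat\nu_i$ has mean in $[-T/2,T/2]$ and variance at most $1$. Hence $\hat\nu_i(|t|>T)\le\tau:=2e^{-16\Lambda}$. By (2) and Hoeffding's lemma,
$$(1-\tau)\,\nu_i(e^{R_i})\le\nu_i\big(e^{R_i}\mathbf 1_{|t|\le T}\big)\le\nu_i(e^{\tilde R_i})\le\exp\big(\nu_i(\tilde R_i)+\delta^2/2\big).$$
Since $\log(\nu_i/\hat\nu_i)=-R_i+\log\nu_i(e^{R_i})$, on $\mathcal G$ we obtain
$$\log\frac pq\le W+\frac{n\delta^2}2+2n\tau\le W+\frac12,\qquad W:=\sum_{i=1}^n\big(\nu_i(\tilde R_i)-\tilde R_i(t_i)\big).$$
The summands of $W$ are martingale differences, each with conditional range of length at most $2\delta$. The Azuma–Hoeffding inequality gives
$$\mathbb P(W>1/2)\le e^{-1/(8n\delta^2)}\le e^{-\Lambda}.$$
Adding $\mathbb P(\mathcal G^c)$ completes the proof. ∎

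### A.4 Proof of Proposition 12

Let $\mathcal F_i$ be generated by the directions, normals and uniforms of stages $1,\dots,i$. By induction on $j$, every $x_i^{(j)}$ is $\mathcal F_i$-measurable.

**Exactness.** Condition on $\mathcal F_{i-1}$ and $\theta_i$, and suppose that no earlier stage failed. Then $x_{i-1}=x^{(k)}_{i-1}$, so the required density of $t_i$ is $g=\varphi_{s^2}(\cdot-m_i)$. The guess $t_i^{(k)}$ has density $\hat g=\varphi_{s^2}(\cdot-\hat m_i)$.

Passing contributes the density $\min\{g,\hat g\}$. Failing contributes $(\hat g-g)_+$, which the reflection turns into $(g-\hat g)_+$. These add up to $g$. If an earlier stage failed, stage $i$ is computed directly from $(\theta_i,\xi_i)$, which is independent of $\mathcal F_{i-1}$. In both cases the conditional law is the one in Algorithm 2.

**Contraction.** Write $\|V\|_2=(\mathbb E|V|^2)^{1/2}$ and $\eta:=2\sqrt{n/d}\le1/2$. Let $w_l$ be $\mathcal F_{l-1}$-measurable vectors. The vector $(\theta_l\cdot w_l)\theta_l$ has conditional mean $w_l/d$ and conditional second moment $|w_l|^2/d$. Splitting into a martingale and its drift gives, for $i\le n$,
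$$\Big\|\sum_{l\le i}(\theta_l\cdot w_l)\theta_l\Big\|_2\le\Big(\sqrt{\frac nd}+\frac nd\Big)\max_l\|w_l\|_2\le\eta\max_l\|w_l\|_2 . \tag{3}$$

Put $e_j:=\max_i\|x_i^{(j)}-x_i^{(j-1)}\|_2$, and note that $a\le1$ and $s^2\le2$. Taking $w_l=\nabla U(x)$ in (3),
$$e_1\le\eta|\nabla U(x)|+n\rho+\sqrt{2n}\le|\nabla U(x)|+\sqrt d .$$
Taking $w_l=\nabla U(x^{(j)}_{l-1})-\nabla U(x^{(j-1)}_{l-1})$ gives $e_{j+1}\le\eta e_j+n\rho$. Hence $e_k\le\eta^{k-1}e_1+2n\rho$.

The conditional failure probability of stage $i$ is the total variation distance between $g$ and $\hat g$, which is at most $|m_i-\hat m_i|/s$. Since $a\le s$, its expectation is at most $e_k+\rho$. Sum over $i$. ∎

## B Proofs for Section 3

### B.1 Proof of Lemma 13

Take $c\le1/60$, so that $h\le1/60$, and write $D=D_\theta(x)$. By convexity and data processing,
$$\chi^2(Q(x,\cdot)\|K(x,\cdot))\le\mathbb E_{\theta,\zeta}\,\chi^2(\hat\nu\|\nu).$$
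The law $\nu$ is $h^{-1}$-strongly log-concave, so it satisfies a Poincaré inequality with constant $h$. With (2), this gives
$$\chi^2(\hat\nu\|\nu)=\frac{\operatorname{Var}_\nu(e^R)}{\nu(e^R)^2}\le h\,\hat\nu(R'^2e^R)\,\hat\nu(e^{-R}).$$

Put $t=\sqrt h\,u$. By (2), $|R|\le1+hu^2$. Under $\hat\nu$, the variable $u$ is Gaussian with variance in $[1/2,1]$, and its mean $b$ satisfies $b^2\le2\zeta^2/h+2hD^2$. Its density is therefore at most
$$e^{-(u-b)^2/2}\le e^{-u^2/8+b^2/6}.$$
Also $\hat\nu(e^{-R})\le Ce^{2hb^2}$. Since $1/6+2h\le1/5$,
$$\chi^2(\hat\nu\|\nu)\le Ch\,e^{2\zeta^2/(5h)+hD^2}\int R'(\sqrt hu)^2e^{-u^2/10}\,du .$$

The expectation of $e^{2\zeta^2/(5h)}$ is $\sqrt5$. Concentration on the sphere gives $\|D\|_{\psi_2}\le C\sqrt A$, so $\mathbb E_\theta e^{2hD^2}\le2$ when $h\le c/A$. By (2) and Proposition 8(b),
$$\big(\mathbb E_\theta R'(t)^4\big)^{1/2}\le Ct^2\big((\lambda_t(x)-\lambda_\pi)^2+(\hat\lambda-\lambda_\pi)^2+d^{-1}\big)+C\rho^2 .$$
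Cauchy–Schwarz in $\theta$, together with $\rho^2\le h/d$, proves the stated bound.

Finally, Proposition 8(c) gives $\|Y\|_{\psi_1}\le C\int u^2(1+|u|)^2e^{-u^2/10}du\le C$. ∎

### B.2 Proof of Lemma 14

Let $B:=\{Y>A\ell\}\cup\{|\nabla U|^2>Ad\}$. By Proposition 8(a) and the bound on $\|Y\|_{\psi_1}$, we can fix a universal $A$, independently of $h$, such that $\pi(B)\le e^{-3\ell}$. By Lemma 9 we can also arrange that unsuccessful tuning has mass at most $e^{-\ell}$ under $f\pi$.

Fix one of the at most five successful values of $\hat\lambda$, and let $f_0\le f$ be the corresponding density. Kill the chain when it is in $B$ before a step. That is, put $u_j=f_j\mathbf 1_{B^c}$, and let $f_{j+1}$ be the density of $(u_j\pi)Q$. Lemmas 7 and 13 give
$$\|f_{j+1}\|^2\le\big(1+C'Ah^2\ell/d\big)\|u_j\|^2-\mathcal E(K,u_j), \tag{4}$$
with $C'$ universal.

Suppose that $\|u_j\|^2\ge e^{\ell/4}$. Following [13], put $v=(u_j-\|u_j\|^2/4)_+$. Since $\pi(u_j)\le1$,
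$$\|v\|^2\ge\tfrac12\|u_j\|^2,\qquad\pi(v>0)\le4e^{-\ell/4}\le e^{-\ell/8}.$$
Lemmas 5 and 10 now give
$$\mathcal E(K,u_j)\ge\mathcal E(K,v)\ge c'h(\ell/d)\|u_j\|^2$$
for a universal $c'\le1$. Fix $h$ small enough that Lemma 13 applies and $C'Ah\le c'/2$. Then (4) yields
$$\|f_{j+1}\|^2\le\Big(1-\frac{c'h\ell}{2d}\Big)\|f_j\|^2 .$$

If instead $\|u_j\|^2<e^{\ell/4}$, then (4) gives $\|f_{j+1}\|^2\le2e^{\ell/4}$. Thus $\|f_j\|^2\le e^\ell$ throughout, and $\|f_j\|^2\le2e^{\ell/4}$ once $j\ge2d/(c'h)$.

Each step kills mass at most $\|f_j\|\pi(B)^{1/2}\le e^{-\ell}$. Let $f'$ be the sum of the final densities over the successful values of $\hat\lambda$. Then $\|f'\|^2\le50e^{\ell/4}\le e^{\ell/2}$, and the total mass lost is at most $Cde^{-\ell}$. ∎

### B.3 Proof of Proposition 15

**Initial law.** Start from $\mu_0=\mathcal N(x_0,I_d)$, and put $v=\nabla U(x_0)$. Apply the upper Hessian bound to $U(x)$ and the lower one to the normalising constant. This gives
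$$\frac{d\mu_0}{d\pi}(x)\le2^{d/2}e^{|v|^2+v\cdot(x-x_0)},\qquad\text{so}\qquad\Big\|\frac{d\mu_0}{d\pi}\Big\|^2\le2^{d/2}e^{3|v|^2/2}\le e^{2d}.$$

Put $\ell_*=C\log(d/\varepsilon)$ with $C$ large, and $M=2e^{\ell_*/2}$. Let $\Lambda$ be the quantity in Theorem 3 for $\kappa=2$, this $M$, and accuracy $\varepsilon/8$. Then $\Lambda=O(\log(d/\varepsilon))$.

If $d\le C\Lambda^5$, run $P_{\rm RW}$ with $h=1$ for $Cd(d+\log(1/\varepsilon))$ steps. By Lemma 5 this suffices, and the number of steps is polylogarithmic. Otherwise, put $n=\lfloor d/(C_0\Lambda^5)\rfloor$ and proceed as follows.

**Burn-in and sampling.** Apply Lemma 14 with $\ell=2d,d,d/2,\dots$, for as long as $\ell\ge\ell_*$. The resulting law dominates $f\pi$, where $\pi(f)\ge1-\varepsilon/8$ and $\|f\|^2\le e^{\ell_*}$. The normalised density $f/\pi(f)$ has norm at most $M$. Running the chain of Theorem 3 therefore brings the total variation error below $\varepsilon/4$.

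**Cost.** Split each burn-in phase into blocks of at most $n$ stages. Including the iterations of Theorem 3, there are $O(\Lambda^6)$ blocks. Lemma 14 and the last paragraph of the proof of Theorem 3 show that, except with probability $\varepsilon/2$, every block starts at a point with $|\nabla U|\le d^2$.

Simulate each block by Subroutine 1, with $k=\lceil C\log(d/\varepsilon)\rceil$ and $\rho=(\varepsilon/d)^C$. If a stage fails, stop and return an arbitrary point. By Proposition 12, the probability of a failure in a block that starts with $|\nabla U|\le d^2$ is at most $\varepsilon/4$ in total. The overall error is at most $\varepsilon$, and the number of rounds is $O(\Lambda^7)$. ∎

### B.4 Proof of Theorem 4

We use the proximal sampler [15]. It draws $Z_j\sim\mathcal N(X_j,I_d)$, and then draws $X_{j+1}$ from the density proportional to $\exp(-U(x)-|x-Z_j|^2/2)$. For a $\kappa^{-1}$-strongly log-concave target, [10, Theorem 3] states that
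$$\mathrm{KL}(\mathrm{Law}(X_j)\|\pi)\le(1+1/\kappa)^{-2j}\,\mathrm{KL}(\mathrm{Law}(X_0)\|\pi).$$

Take $X_0\sim\mathcal N(x_0,I_d)$. The map $x\mapsto\nabla U(x)-x$ is $1$-Lipschitz, so the logarithmic Sobolev inequality gives
$$\mathrm{KL}(\mathrm{Law}(X_0)\|\pi)\le\tfrac\kappa2\,\mathbb E|\nabla U(X_0)-(X_0-x_0)|^2\le2\kappa d .$$
By Pinsker's inequality, $J=\lceil C\kappa\log(\kappa d/\varepsilon)\rceil$ exact steps give error at most $\varepsilon/3$.

Talagrand's inequality gives $W_2(\mathrm{Law}(X_j),\pi)\le2\kappa\sqrt d$, and hence $\mathbb E|\nabla U(Z_j)|\le4\kappa\sqrt d$. So, except with probability $\varepsilon/3$, the exact chain satisfies
$$|\nabla U(Z_j)|\le12J\kappa\sqrt d/\varepsilon\qquad\text{for all }j<J. \tag{5}$$

In the variable $w=\sqrt2\,x$, the conditional potential is
$$V(w)=U(w/\sqrt2)+\tfrac12|w/\sqrt2-Z_j|^2,\qquad \tfrac12I_d\preceq\nabla^2V\preceq I_d .$$
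A unit step of gradient descent, computed by finite differences of width $1/4$, takes one round of $d+1$ evaluations. It reduces $|\nabla V|$ to at most $|\nabla V|/2+\sqrt d/8$. Start at $\sqrt2Z_j$. Under (5), $O(\log(\kappa d/\varepsilon))$ such steps reach a point with $|\nabla V|\le\sqrt d$.

From that point, apply Proposition 15 to $V$ with accuracy $\varepsilon/(3J)$. Coupling with the exact chain one step at a time bounds the total error by $\varepsilon$. The number of rounds is at most $C\kappa\log^C(\kappa d/\varepsilon)$. ∎
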